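\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf\Large How Far May Hospitals Disagree?\\ Limits to Stability When the Lower-Ranked Partner Compromises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study matching with couples in the model of Khare and Roy, where everyone is acceptable and there are as many positions as doctors. All $n$ hospitals agree on the better member of each couple, and only the other member compromises for togetherness. Khare and Roy give a sufficient condition for stability that compares hospitals two at a time. We determine how far it can be relaxed. Assuming that no hospital gives up two doctors for a couple whose weaker member is worse than both, we prove the following.
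\begin{enumerate}
\item[(i)] A stable matching always exists if the rankings contain no \emph{displacement chain} from one partner to the other. The converse holds when some single doctor is ranked last by every hospital.
\item[(ii)] If no hospital overturns a lead of more than $\delta$ places in a common ranking, then existence is guaranteed when partners are more than $(n-1)\delta$ places apart. For $n\ge3$ and every common capacity $\kappa\ge\max\{2,\delta\}$, it can fail at exactly $(n-1)\delta$. The same example shows that no condition that checks at most $n-2$ hospitals at a time is necessary and sufficient.
\item[(iii)] Deciding whether rankings with a commonly last single doctor guarantee stability is coNP-complete. This holds with one couple, capacities two, and every ranking within three adjacent transpositions of a common one.
\end{enumerate}
\end{abstract}

\section{Introduction}

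Clearinghouses for medical positions receive joint applications from couples, and Roth~\cite{roth} observed that such markets may have no stable matching. One response is to restrict the preferences of couples. Klaus and Klijn~\cite{kk} obtain existence from weak responsiveness, Hatfield and Kojima~\cite{hk} obtain it from bilateral substitutes, and Cs\'aji, Manlove, McBride, and Trimble~\cite{cmmt} identify further tractable classes. Another response is to study large random markets, as do Kojima, Pathak, and Roth~\cite{kpr} and Ashlagi, Braverman, and Hassidim~\cite{abh}.

Khare and Roy~\cite{kr} show that agreement among hospitals can make up for a lack of responsiveness. Suppose that all hospitals rank the member $f$ of a couple above the member $m$, and that only $m$ ever accepts a worse hospital in order to work with the partner. Their Example~3 shows that a stable matching may still fail to exist. Their Theorem~5 restores existence by requiring any two hospitals to agree on the set of doctors ranked above each $f$. It is the only one of their existence theorems that comes without a converse. We ask how far it can be improved.

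We first locate the boundary. A \emph{displacement chain} is a sequence of distinct full hospitals such that $m$ keeps a doctor out of the first, that doctor keeps another out of the second, and so on, until $f$ is kept out of the last. If there is no such chain, and hospitals satisfy the aversion to couple diversity of Khare, Roy, and Storcken~\cite{krs}, then a stable matching exists for any number of couples. This remains true when the preference of $m$ depends on the placement of $f$ in an arbitrary way. When some single doctor is ranked last by all hospitals, both requirements are also necessary.

We then show that this boundary has no simple description. Small disagreements add up across hospitals: if each of $n$ hospitals may overturn a lead of $\delta$ places in a common examination, the largest gap between partners at which existence can fail is $(n-1)\delta$. The example attaining this bound, for $n\ge3$ and capacities at least $\max\{2,\delta\}$, needs all of its $n-1$ dissenting hospitals. Hence every exact condition must examine $n-1$ hospitals together, whereas the conditions in~\cite{kr} examine at most two. Moreover, unless P${}={}$NP, no exact condition can be checked in polynomial time, even for one couple and almost identical rankings.

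Several ingredients have precedents. Rejection chains by which a couple evicts itself are central in~\cite{kpr,abh}, where they are shown to be unlikely under random preferences. Our definition, which pairs a cycle in the rankings with a scarcity requirement, is modeled on that of Ergin~\cite{ergin}. In his problem every long cycle yields one on two hospitals, and our example shows that no such shortening is possible here. Our existence proof counts fixed points and uses the fact that the count is linear in the reaction of each couple. This linearity appears in the work of Baumeler and Wolf~\cite{bw} on causal order. Our reduction is in the spirit of the hardness of finding paths with distinctly colored edges~\cite{cfmy}. Finally, the hardness results of~\cite{ronn,cmmt} concern a given preference profile with many couples, while ours concerns the hospitals' rankings alone.

Section~2 sets out the model, and Section~3 gives an example. Section~4 states the condition on hospitals' preferences. Section~5 contains the lower bounds, and Section~6 concludes. The longer proofs are in the Appendix.

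\section{The framework}

We use the model of~\cite{kr}. There is a set $H$ of $n\ge2$ hospitals, and $\bar H=H\cup\{\emptyset\}$, where $\emptyset$ stands for being unmatched. The finite set $D$ of doctors consists of single doctors and $k\ge1$ disjoint couples $\{f_1,m_1\},\dots,\{f_k,m_k\}$. A generic couple is $c=\{f,m\}$. Hospital $h$ has capacity $\kappa_h\ge2$, and $\sum_{h\in H}\kappa_h=|D|$.

\subsection{Matching}

A \emph{matching} $\mu$ assigns to each doctor $d$ an element $\mu(d)\in\bar H$ so that each set $\mu(h)=\{d:\mu(d)=h\}$ has at most $\kappa_h$ members. Hospital $h$ is \emph{full} if $|\mu(h)|=\kappa_h$. We write $\mu(c)=(\mu(f),\mu(m))$.

\subsection{Preferences}

All preferences are strict. We denote a preference by $P$ and its weak version by $R$.

\subsubsection{Preferences of hospitals}

Hospital $h$ has a \emph{ranking} $\succ_h$ of $D$ and a preference $P_h$ over sets of at most $\kappa_h$ doctors. The latter is \emph{responsive}: it orders singletons by $\succ_h$, puts them above the empty set, and does not change its comparison of two sets when the same new doctors are added to both. In particular, a hospital gains by filling a vacancy or by replacing a doctor with a higher-ranked one.

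The collection $P_H=\{P_h\}_{h\in H}$ satisfies \emph{common preference over couple members (CPC)} if $f\succ_h m$ for every couple and every $h$. It satisfies \emph{strong CPC (SCPC)} if, in addition, for every couple the set $\{d:d\succ_h f\}$ is the same for all $h$. SCPC is the hypothesis of \cite[Theorem~5]{kr}.

\subsubsection{Preferences of doctors}

Each doctor $d$ has a preference $P_d$ over $\bar H$ with $\emptyset$ last. Each couple $c$ has a preference $P_c$ over $\bar H^2$ in which the pairs in $H^2$ come above all others. For $a\in\bar H$, the conditional preference $P_{m|a}$ puts $h$ above $h'$ when $(a,h)\,P_c\,(a,h')$.

A couple's preference is \emph{responsive} if the couple gains whenever one member moves to an individually better assignment and the other stays. A preference $P_c$ satisfies \emph{responsiveness violated for togetherness (RVT)} if there is a responsive preference $P'_c$ such that $P_c$ and $P'_c$ order the pairs with distinct components in the same way, and $(h,h)\,P'_c\,(a,b)$ implies $(h,h)\,P_c\,(a,b)$ for all $h\in H$ and $a,b\in\bar H$. An \emph{RF preference} (responsive for $F$) is an RVT preference such that, for all $h,h'\in H$,
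\[
(h,h)\,P_c\,(h',h)\ \Longrightarrow\ h\,P_f\,h'.
\]

Our positive results hold on a larger domain.

\begin{definition}
A couple's preference is \emph{$F$-led} if $a\,P_f\,h$ implies $(a,b)\,P_c\,(h,b)$ for all $a,h,b\in H$.
\end{definition}

Every RF preference is $F$-led: RVT gives the implication when $b\ne h$, and the RF requirement gives it when $b=h$. An $F$-led preference may have arbitrary conditional preferences over hospitals. For instance, $m$ may favor whichever region $f$ works in.

An \emph{RF extension} of $P_H$ is a preference profile in which hospitals have the preferences $P_H$ and all couples have RF preferences. An \emph{$F$-led extension} is defined likewise.

\subsection{Stability}

Hospital $h$ is \emph{interested} in a set $D'$ at $\mu$ if, for some $D''\subseteq\mu(h)$, the set $(\mu(h)\setminus D'')\cup D'$ respects its capacity and is preferred to $\mu(h)$. A single doctor $s$ \emph{blocks} $\mu$ with $h$ if $h\,P_s\,\mu(s)$ and $h$ is interested in $s$. A couple $c$ \emph{blocks} $\mu$ with $(h,h')$ if $(h,h')\,P_c\,\mu(c)$ and one of the following holds:
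\begin{enumerate}
\item[(i)] $h\ne h'$, and each hospital that would receive a new doctor is interested in that doctor;
\item[(ii)] $h=h'$, and $h$ is interested in $\{f,m\}$.
\end{enumerate}
A matching is \emph{stable} if nobody blocks it. We say that $P_H$ \emph{guarantees stability} if every RF extension of $P_H$ has a stable matching.

\subsection{Deferred acceptance}

A \emph{list} is an ordering of a possibly empty subset of $H$. Given a profile $L$ of lists, one for each doctor, the algorithm of Gale and Shapley~\cite{gs} treats all doctors as single. At each step an unmatched doctor who has not exhausted his or her list proposes to the next hospital on it. If that hospital then exceeds its capacity, it rejects its lowest-ranked doctor. The outcome, denoted by $\mathrm{DA}(L)$, does not depend on the order of proposals~\cite{mw}. We use two standard facts.

\begin{enumerate}
\item[(D1)] If $h$ ever rejects $d$, then $h$ is full at the outcome and ranks all its doctors above $d$.
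\item[(D2)] If some empty lists are replaced by other lists, the new outcome can be computed by continuing the old run. Hence every doctor whose list is unchanged is weakly worse off according to that list, and no hospital ends with fewer doctors.
\end{enumerate}

\section{Non-existence of a stable matching under nearly identical rankings}

In the following example $f$ comes first in a common examination and $m$ comes next to last. No hospital overturns a lead of more than two places.

\begin{example}\label{ex}
There are four hospitals of capacity two, one couple, and six single doctors. Table~\ref{tb} gives the rankings and the top of each doctor's preference. Each of $h_1,h_2,h_3$ obtains its ranking from that of $h_0$ by moving one doctor down two places.

\begin{table}[htbp]
\centering
\begin{tabular}{cccc|cccccccc}
\hline
$\succ_{h_0}$&$\succ_{h_1}$&$\succ_{h_2}$&$\succ_{h_3}$&$P_f$&$P_{s_1}$&$P_{s_2}$&$P_{s_3}$&$P_{s_4}$&$P_{s_5}$&$P_m$&$P_z$\\
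\hline
$f$&$f$&$f$&$s_1$&$h_3$&$h_3$&$h_2$&$h_2$&$h_1$&$h_1$&$h_1$&$h_0$\\
$s_1$&$s_1$&$s_1$&$s_2$&$h_0$&$h_0$&$h_3$&$h_0$&$h_2$&$h_0$&$h_0$&\\
$s_2$&$s_2$&$s_3$&$f$&&&$h_0$&&$h_0$&&&\\
$s_3$&$s_3$&$s_4$&$s_3$&&&&&&&&\\
$s_4$&$s_5$&$s_2$&$s_4$&&&&&&&&\\
$s_5$&$m$&$s_5$&$s_5$&&&&&&&&\\
$m$&$s_4$&$m$&$m$&&&&&&&&\\
$z$&$z$&$z$&$z$&&&&&&&&\\
\hline
\end{tabular}
\caption{Preferences in Example~\ref{ex}.}\label{tb}
\end{table}

The couple compares pairs by the hospital of $f$ and then by that of $m$, except that it puts $(h_0,h_0)$ just above $(h_0,h_1)$. This is an RF preference.

Suppose that $\mu$ is stable. All doctors are matched, since otherwise there is a vacancy to block with. Each of $h_1,h_2,h_3$ is the first choice of two doctors other than $m$, so none of them can keep $z$. Hence $\mu(z)=h_0$, and nobody is at a hospital that he or she ranks below $h_0$. Consider the second doctor at $h_0$.
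\begin{itemize}
\item If it is $f$, then $m$ is at $h_1$ and the couple blocks with $(h_0,h_0)$.
\item If it is $s_1$ or $s_2$, then $f$ is at $h_3$ and that doctor blocks with $h_3$.
\item If it is $s_3$ or $s_4$, then $s_2$ is at $h_2$ and that doctor blocks with $h_2$.
\item If it is $s_5$ or $m$, then $s_4$ is at $h_1$. So $s_5$ blocks with $h_1$, or the couple blocks with $(h_3,h_1)$.
\end{itemize}
Thus no stable matching exists.
\end{example}

\section{Existence of stable matchings without displacement chains}

In Example~\ref{ex}, $m$ can keep $s_4$ out of $h_1$, $s_4$ can keep $s_2$ out of $h_2$, and $s_2$ can keep $f$ out of $h_3$. There are enough other doctors for these three things to happen at once. The next definition describes this pattern using only rankings and capacities.

\begin{definition}\label{chain}
A \emph{displacement chain} for a couple $\{f,m\}$ consists of distinct hospitals $h_1,\dots,h_r$, doctors $m=d_0,d_1,\dots,d_r=f$, and pairwise disjoint sets $A_1,\dots,A_r\subseteq D\setminus\{f\}$ such that, for each $i\in\{1,\dots,r\}$,
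\begin{enumerate}
\item[(i)] $|A_i|=\kappa_{h_i}$ and $d_{i-1}\in A_i$, and
\item[(ii)] $d\succ_{h_i}d_i$ for all $d\in A_i$.
\end{enumerate}
\end{definition}

Since the sets $A_i$ omit $f$ and the capacities sum to $|D|$, every displacement chain has
\begin{equation}\label{len}
r\le n-1 .
\end{equation}

Because a hospital may hire a couple as a package, its preference over sets also matters. The relevant requirement is due to Khare, Roy, and Storcken~\cite{krs}, who use it to characterize existence for responsive couples. We state it in the form we need.

\begin{definition}
Let $P_H$ satisfy CPC. It satisfies \emph{aversion to couple diversity (ACD)} if the following holds for every hospital $h$ and couple $\{f,m\}$. If $h$ ranks at least $\kappa_h$ doctors other than $f$ above $m$, then $\{d,d'\}\,P_h\,\{f,m\}$ for any two distinct such doctors $d,d'$.
\end{definition}

ACD places no further restriction on rankings. Give the doctor of rank $t$ the weight $2^{|D|+1}-2^t$ and compare sets by total weight. The resulting preference, which we call the \emph{cautious} one, is strict and responsive and satisfies ACD.

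\begin{theorem}\label{main}
Let $P_H$ satisfy CPC.
\begin{enumerate}
\item[(i)] If $P_H$ satisfies ACD and has no displacement chain, then every $F$-led extension of $P_H$ has a stable matching. In particular, $P_H$ guarantees stability.
\item[(ii)] Suppose that some single doctor is ranked last by every hospital. If $P_H$ violates ACD or has a displacement chain, then some RF extension of $P_H$ has no stable matching. This extension can be chosen with at most one non-responsive couple.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf1}. The extra assumption in part~(ii) holds, for example, when the market has a spare position that is represented by a dummy doctor.

\begin{remark}
SCPC rules out displacement chains. Under SCPC, the doctors ranked weakly above $f$ form the same set $U$ at every hospital. Along a chain, $d_i\in U$ implies $d_{i-1}\in U$, which would give $m\in U$. So part~(i) contains \cite[Theorem~5]{kr} for collections that satisfy ACD.

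That theorem is stated without ACD, but some such assumption is needed. Take three hospitals of capacity two with the common ranking $f,d,d',m,s,z$, and let them compare sets using the weight $2^{-t}$ for rank $t$. Then SCPC holds and ACD fails, so part~(ii) gives an RF extension with no stable matching. This is the phenomenon found in~\cite{krs}.
\end{remark}

\section{Limits to conditions on hospitals' preferences}

\subsection{Distance from a common ranking}

Let $\succ^0$ be a reference ranking of $D$, such as the result of an examination, and let $\rho(d)$ be the rank of $d$ in it, with $1$ the best. We let hospitals depart from $\succ^0$ on close comparisons.

\begin{definition}
A ranking $\succ_h$ is \emph{$\delta$-close} to $\succ^0$ if $d\succ_h d'$ implies $\rho(d)-\rho(d')\le\delta$.
\end{definition}

For unrestricted couples under a common ranking, the condition in~\cite{kr} asks partners to be ranked close together. For RF couples under perturbed rankings it helps to rank them far apart, and the distance needed grows linearly with the number of hospitals.

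\begin{theorem}\label{gap}
Let $\delta\ge1$ be an integer.
\begin{enumerate}
\item[(i)] Suppose that all rankings are $\delta$-close to $\succ^0$ and that $\rho(m)-\rho(f)>(n-1)\delta$ for every couple. Then CPC holds, and under ACD every $F$-led extension has a stable matching.
\item[(ii)] Let $n\ge3$ and $\kappa\ge\max\{2,\delta\}$. There is a market with $n$ hospitals of capacity $\kappa$, one couple with $\rho(m)-\rho(f)=(n-1)\delta$, and $\delta$-close rankings satisfying CPC, such that:
\begin{enumerate}
\item[(a)] one hospital uses $\succ^0$, and each of the other $n-1$ moves just one doctor;
\item[(b)] no responsive preferences with these rankings guarantee stability;
\item[(c)] if any one of the $n-1$ dissenting hospitals adopts $\succ^0$ instead, then under ACD every $F$-led extension has a stable matching.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf2}. Example~\ref{ex} is the case $n=4$, $\kappa=\delta=2$. If $h_1$ adopts the ranking of $h_0$ there, cautious preferences guarantee stability although SCPC fails.

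\subsection{Conditions that compare few hospitals at a time}

Fix the hospitals, capacities, doctors, and couples. Call a condition on $P_H$ \emph{$q$-local} if it is a conjunction of requirements, each of which depends on the preferences of at most $q$ hospitals. The requirements may be arbitrary and may involve any number of doctors. CPC and ACD are $1$-local. SCPC, the common ranking conditions of~\cite{kr}, and the acyclicity condition of~\cite{ergin} are $2$-local.

\begin{cor}\label{local}
Consider a market with $n\ge3$ hospitals of equal capacity and one couple. No $(n-2)$-local condition is necessary and sufficient for $P_H$ to guarantee stability. This holds even among collections that satisfy CPC and ACD and rank the same single doctor last. Among such collections, an $(n-1)$-local condition is necessary and sufficient.
\end{cor}

\begin{proof}
Let $P_H$ consist of the cautious preferences for the rankings constructed in Theorem~\ref{gap}(ii) with $\delta=1$. These rank the same single doctor last. Consider a necessary $(n-2)$-local condition and one of its requirements. That requirement ignores some dissenting hospital. Giving this hospital the cautious preference for $\succ^0$ produces a collection that guarantees stability, and hence meets the requirement. So $P_H$ meets it too. Thus $P_H$ satisfies the condition without guaranteeing stability.

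For the last claim, the absence of displacement chains is $(n-1)$-local by~\eqref{len}, and Theorem~\ref{main} applies.
\end{proof}

\subsection{Conditions that can be checked efficiently}

A condition may involve many hospitals and still be easy to check, as reachability in a graph is. Our last theorem excludes an exact condition of this kind unless P${}={}$NP. The difficulty is that a chain can use each hospital only once.

\begin{theorem}\label{hard}
The following problem is coNP-complete. Given a market with rankings that satisfy CPC and put the same single doctor last, decide whether the cautious preferences guarantee stability. It remains coNP-complete when there is one couple, all capacities are two, and every ranking is $2$-close to a given ranking $\succ^0$ and differs from it by at most three adjacent transpositions.
\end{theorem}

The proof is in Appendix~\ref{pf3}.

\section{Conclusion}

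When only the lower-ranked partner compromises, hospitals need not agree on who is better than the higher-ranked one. Under CPC and ACD it suffices that their rankings contain no displacement chain, and with a commonly last single doctor nothing weaker suffices. Chains can be assembled from very small disagreements at all but one of the hospitals. This gives the sharp gap $(n-1)\delta$ and rules out an exact condition of the pairwise form used in~\cite{kr}.

Two questions remain open. First, our existence proof is a counting argument, and we do not know whether a stable matching can be found in polynomial time on the whole domain of Theorem~\ref{main}(i). Second, we have not determined the exact condition when no single doctor is ranked last by all hospitals. The lower bounds in Corollary~\ref{local} and Theorem~\ref{hard} apply to any characterization that covers both cases.

\section{Appendix: Remaining proofs}

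\subsection{Proof of Theorem~\ref{main}}\label{pf1}

\noindent\textbf{Proof of Part (i).} Assume CPC and ACD, and that there is no displacement chain. We look for lists such that each $m_j$ submits his conditional preference given the hospital that deferred acceptance assigns to $f_j$. The first lemma says that when some of the doctors $m_j$ enter a market together, at least one of their partners is unaffected.

\begin{lemma}\label{entry}
Let $J\subseteq\{1,\dots,k\}$ be nonempty. Let $L$ be a profile of lists in which $m_j$ has the empty list for all $j\in J$, and let $L'$ differ from $L$ at most in the lists of these doctors. Then some $f_j$ with $j\in J$ has the same assignment at $\mathrm{DA}(L)$ and at $\mathrm{DA}(L')$.
\end{lemma}

\begin{proof}
Take a counterexample $(J,L,L')$ with $|J|$ minimal, and let $\mu=\mathrm{DA}(L)$. By (D2), each $f_j$ with $j\in J$ is strictly worse off at $\mathrm{DA}(L')$, so she is matched at $\mu$. We construct a displacement chain.

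\smallskip
\noindent\textbf{Step 1: entry one at a time.} For $i\in J$, let $L^i$ be obtained from $L$ by giving only $m_i$ his list from $L'$. Some $f_j$ with $j\in J$ has different assignments at $\mu$ and $\mathrm{DA}(L^i)$. This is clear if $J=\{i\}$, and otherwise its failure would make $(J\setminus\{i\},L^i,L')$ a smaller counterexample.

Hence, when the run is continued from $\mu$ with the entry of $m_i$, some $f_j$ with $j\in J$ is rejected. Let $f_{\sigma(i)}$ be the first. The map $\sigma:J\to J$ has a cycle, so there is a nonempty $K\subseteq J$ with $\sigma(K)=K$.

\smallskip
\noindent\textbf{Step 2: truncation.} For each $j\in K$, delete from the list of $f_j$ all hospitals below $\mu(f_j)$. This does not affect the run that produces $\mu$. For $i\in K$, it does not affect the continuation in Step~1 up to the rejection of $f_{\sigma(i)}$, who now remains unmatched.

Let $\nu$ be the outcome under the truncated lists when all $m_i$ with $i\in K$ enter. By (D2) and $\sigma(K)=K$, every $f_j$ with $j\in K$ is unmatched at $\nu$. Let $W$ be the set of doctors matched at $\mu$. Again by (D2), every doctor matched at $\nu$ belongs to
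\[
W'=\bigl(W\setminus\{f_j:j\in K\}\bigr)\cup\{m_j:j\in K\},
\]
and $|\nu(h)|\ge|\mu(h)|$ for all $h$. Since $|W'|=|W|$, exactly the doctors in $W'$ are matched at $\nu$, and $|\nu(h)|=|\mu(h)|$ for all $h$.

\smallskip
\noindent\textbf{Step 3: the chain.} Form a directed multigraph on $H$. For each $d\in W\cap W'$ with $\mu(d)\ne\nu(d)$, draw an arc from $\mu(d)$ to $\nu(d)$ labeled $d$. For each $j\in K$, draw an arc from $\mu(f_j)$ to $\nu(m_j)$ labeled $m_j$. The out-degree of $h$ is $|\mu(h)\setminus\nu(h)|$ and its in-degree is $|\nu(h)\setminus\mu(h)|$. These are equal, so every arc lies on a directed cycle without repeated vertices.

Suppose that an arc from $h$ to $h'$ has label $d$. Then $d\in\nu(h')$. Moreover, $h$ is full at $\nu$ and ranks all of $\nu(h)$ above $d$. For arcs of the first kind this is (D1). For arcs of the second kind, (D1) puts all of $\nu(h)$ above $f_j$, and CPC puts $f_j$ above $m_j$. In particular, there are no loops.

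Fix $j\in K$ and take a cycle $h_1,\dots,h_r,h_1$ whose last arc is the one labeled $m_j$. Thus $h_1=\nu(m_j)$ and $h_r=\mu(f_j)$. Put $d_0=m_j$, $d_r=f_j$, and $A_i=\nu(h_i)$. For $1\le i<r$, let $d_i$ be the label of the cycle's arc from $h_i$ to $h_{i+1}$. The sets $A_i$ are disjoint, and they omit $f_j$ because she is unmatched at $\nu$. By the previous paragraph this is a displacement chain, a contradiction.
\end{proof}

Now fix an $F$-led extension. Every single doctor and every $f_j$ lists all hospitals in the order of his or her individual preference. Let $\mathcal L$ be the set of all lists and let $\varepsilon$ be the empty list. For $\ell\in\mathcal L^k$, let $\varphi_j(\ell)\in\bar H$ be the assignment of $f_j$ under deferred acceptance when each $m_i$ submits $\ell_i$.

A \emph{rule} is a map $\gamma:\bar H\to\mathcal L$. Given rules $\gamma_1,\dots,\gamma_k$, call $\ell$ \emph{consistent} if $\ell_j=\gamma_j(\varphi_j(\ell))$ for all $j$.

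\begin{lemma}\label{count}
For any rules $\gamma_1,\dots,\gamma_k$, exactly one $\ell\in\mathcal L^k$ is consistent.
\end{lemma}

\begin{proof}
Write the elements of $\bar H$ as $a^j_1,\dots,a^j_{n+1}$, from best to worst for $f_j$. For $1\le t\le n+2$ and $\lambda\in\mathcal L$, the \emph{threshold rule} $\tau^j_{t,\lambda}$ maps $a^j_s$ to $\varepsilon$ if $s<t$, and to $\lambda$ if $s\ge t$.

\smallskip
\noindent\textbf{Step 1: threshold rules.} Suppose that $\gamma_j=\tau^j_{t_j,\lambda_j}$ for all $j$. For $X\subseteq\{1,\dots,k\}$, let $\ell^X_j=\lambda_j$ if $j\in X$ and $\ell^X_j=\varepsilon$ otherwise. Put
\[
\Phi(X)=\{j:\varphi_j(\ell^X)=a^j_s\text{ for some }s\ge t_j\}.
\]
If $\Phi(X)=X$, then $\ell^X$ is consistent. Conversely, let $\ell$ be consistent, and let $X$ be the set of $j$ such that $\varphi_j(\ell)=a^j_s$ for some $s\ge t_j$. Then $\ell=\ell^X$ and $\Phi(X)=X$. So it suffices to show that $\Phi$ has exactly one fixed point.

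By (D2), $\Phi$ is monotone with respect to inclusion. By Tarski's theorem~\cite{tarski}, it has a least fixed point $X$ and a greatest fixed point $Y$. Every $j\in Y\setminus X$ lies in $\Phi(Y)\setminus\Phi(X)$, so $\varphi_j(\ell^X)\ne\varphi_j(\ell^Y)$. Lemma~\ref{entry} therefore forces $Y\setminus X$ to be empty.

\smallskip
\noindent\textbf{Step 2: arbitrary rules.} For functions $G_1,\dots,G_k:\bar H\times\mathcal L\to\mathbb R$, define
\[
N(G_1,\dots,G_k)=\sum_{\ell\in\mathcal L^k}\ \prod_{j=1}^k G_j\bigl(\varphi_j(\ell),\ell_j\bigr).
\]
This is linear in each $G_j$. For a rule $\gamma$, let $[\gamma](a,\lambda)$ be $1$ if $\gamma(a)=\lambda$ and $0$ otherwise. Then $N([\gamma_1],\dots,[\gamma_k])$ is the number of consistent profiles.

For each $j$ we have
\begin{equation}\label{affine}
[\gamma_j]=[\tau^j_{n+2,\varepsilon}]+\sum_{t=1}^{n+1}\Bigl([\tau^j_{t,\gamma_j(a^j_t)}]-[\tau^j_{t+1,\gamma_j(a^j_t)}]\Bigr).
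\end{equation}
Indeed, the first term represents the rule that always returns $\varepsilon$. The $t$-th difference vanishes unless its first argument is $a^j_t$, and there it moves the value $1$ from $\varepsilon$ to $\gamma_j(a^j_t)$.

The coefficients on the right of~\eqref{affine} sum to $1$. Expanding in each argument therefore expresses $N([\gamma_1],\dots,[\gamma_k])$ as a linear combination of values of $N$ at threshold rules, with coefficients that sum to $1$. Each of these values is $1$ by Step~1. Hence $N([\gamma_1],\dots,[\gamma_k])=1$.
\end{proof}

Apply Lemma~\ref{count} with $\gamma_j(a)$ equal to the list of all hospitals in the order $P_{m_j|a}$. Let $\mu$ be the outcome of deferred acceptance at the consistent profile. All lists are complete and the capacities sum to $|D|$, so every doctor is matched by (D1). We show that $\mu$ is stable.

By responsiveness, a full hospital is not interested in a set of new doctors who all rank below all of its current ones. Together with (D1), this shows that no single doctor blocks.

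Suppose that a couple $c$ with $\mu(c)=(a,b)$ blocks with $(h,h')$. Then $h,h'\in H$. If $h\,P_f\,a$, then $h$ rejected $f$. By (D1) and CPC, $h$ is then interested neither in $f$ nor in $\{f,m\}$, which is impossible. Hence $a\,R_f\,h$. As the couple is $F$-led,
\[
(a,h')\ R_c\ (h,h')\ P_c\ (a,b).
\]
By consistency $m$ submitted $P_{m|a}$, so $h'$ rejected $m$. Thus $h'$ is full, ranks all its doctors above $m$, and is not interested in $m$.

It follows that $h=h'$ and that $h$ is interested in $\{f,m\}$. Also $f\notin\mu(h)$, since otherwise $h$ would be interested in $m$. So $h$ must release at least two doctors. Keeping additional doctors only helps it, so it gains by releasing exactly two, say $d$ and $d'$. Responsiveness gives $\{f,m\}\,P_h\,\{d,d'\}$. But $\mu(h)$ consists of $\kappa_h$ doctors other than $f$ who are ranked above $m$. This contradicts ACD. \qed

\bigskip
\noindent\textbf{Proof of Part (ii).} Let $z$ be the single doctor ranked last by all hospitals. Let $c=\{f,m\}$ be a couple that has a displacement chain or for which ACD fails.

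We use \emph{lexicographic} preferences for couples. These compare pairs in $H^2$ by the hospital of a designated member, and then by that of the other member. Below them come the pairs $(h,\emptyset)$ and then the pairs $(\emptyset,h)$, each in the order of the matched member, and finally $(\emptyset,\emptyset)$. Such preferences are responsive, and hence RF. Unspecified parts of individual preferences are arbitrary.

\begin{lemma}\label{floor}
Let $h_0\in H$, and consider a profile with the following properties.
\begin{enumerate}
\item[(a)] Each $h\ne h_0$ is the first choice of at least $\kappa_h$ doctors outside $\{m,z\}$.
\item[(b)] Each couple with both members matched gains when one member moves to an individually better hospital and the other stays, except possibly when $m$ moves out of $h_0$.
\end{enumerate}
Then at every stable matching $\mu$ all hospitals are full, $\mu(z)=h_0$, and $\mu(d)\,R_d\,h_0$ for all $d\in D$.
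\end{lemma}

\begin{proof}
The number of vacancies equals the number of unmatched doctors. An unmatched single doctor, or a couple with one or two unmatched members, would block by filling vacancies. So all hospitals are full.

Suppose that $\mu(z)=h\ne h_0$. By (a), some $d\notin\{m,z\}$ whose first choice is $h$ is not at $h$. By (b), moving $d$ to $h$ in place of $z$ gives a block. Hence $\mu(z)=h_0$. Finally, if $h_0\,P_d\,\mu(d)$, then moving $d$ to $h_0$ in place of $z$ gives a block.
\end{proof}

\noindent\textbf{Case 1: $c$ has a displacement chain.} Use the notation of Definition~\ref{chain}. The doctors $d_0,\dots,d_r$ are distinct, and neither $f$ nor $z$ belongs to any $A_i$. By~\eqref{len} there is a hospital $h_0$ outside the chain. Since $\kappa_{h_0}\ge2$, there is a matching $\nu$ that fills all hospitals, with $\nu(h_i)=A_i$ for $1\le i\le r$ and $f,z\in\nu(h_0)$. Define preferences as follows, omitting the last mention of $h_0$ if it would be a repetition.
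\begin{itemize}
\item For $1\le i\le r$, the preference of $d_i$ begins $h_i,\ \nu(d_i),\ h_0$.
\item The preference of every other doctor $d$, including $m$, begins $\nu(d),\ h_0$.
\item Every couple is lexicographic with its higher-ranked member designated. For $c$ alone, we then swap the adjacent pairs $(h_0,h_1)$ and $(h_0,h_0)$, so that $(h_0,h_0)$ is the better one.
\end{itemize}
The swap raises a pair of the form $(h,h)$ and changes no comparison between pairs that place $f$ differently. So this is an RF extension, and property (b) of Lemma~\ref{floor} holds.

Property (a) also holds. For $1\le i\le r$, hospital $h_i$ is the first choice of everyone in $(A_i\setminus\{d_{i-1}\})\cup\{d_i\}$. Any other hospital $h\ne h_0$ is the first choice of everyone in $\nu(h)$.

Suppose that $\mu$ is stable. For $1\le i\le r$, the doctors who prefer $h_i$ to $h_0$ are exactly those in $A_i\cup\{d_i\}$. By Lemma~\ref{floor},
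\begin{equation}\label{one}
\mu(h_i)\text{ consists of all but one member of }A_i\cup\{d_i\}.
\end{equation}
The lemma also gives $\mu(z)=h_0$, $\mu(f)\in\{h_r,h_0\}$, and $\mu(m)\in\{h_1,h_0\}$.

\smallskip
\noindent\textbf{Case 1.1: $\mu(f)=h_0$.} If $\mu(m)=h_1$, then $c$ blocks with $(h_0,h_0)$, with $m$ replacing $z$. So $d_0=m$ is not at $h_1$, and \eqref{one} gives $\mu(d_1)=h_1$. Then $d_1$ is not at $h_2$, so $\mu(d_2)=h_2$. Continuing in this way gives $\mu(f)=h_r$, a contradiction.

\smallskip
\noindent\textbf{Case 1.2: $\mu(f)=h_r$.} Let $i\ge1$ be the least index with $\mu(d_i)=h_i$. By~\eqref{one}, some $e\in A_i$ is not at $h_i$. The only other hospital that $e$ can prefer to $h_0$ is $h_{i-1}$, and only if $i\ge2$ and $e=d_{i-1}$. By the choice of $i$, we get $\mu(e)=h_0$. Note that $e\succ_{h_i}d_i$.

If $e$ and $d_i$ are not partners, then moving $e$ to $h_i$ in place of $d_i$ gives a block. This includes the case $e=m$, because $(h_r,h_1)\,P_c\,(h_r,h_0)$.

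If they are partners, then $e$ is the higher-ranked member, and their couple is not $c$ because $e\ne f$. This couple prefers $(h_i,h_0)$ to its assignment $(h_0,h_i)$. Hospital $h_i$ is interested in $e$, and $h_0$ is interested in $d_i$ because it holds $z$. So the couple blocks, a contradiction.

\medskip
\noindent\textbf{Case 2: ACD fails for $c$ at a hospital $h$.} There is a set $A$ of $\kappa_h$ doctors other than $f$, all ranked above $m$ by $h$, that contains $d,d'$ with $\{f,m\}\,P_h\,\{d,d'\}$. Choose $h_0\ne h$ and a matching $\nu$ that fills all hospitals, with $\nu(h)=A$ and $m,z\in\nu(h_0)$.

Let the preference of $m$ begin $h,h_0$, and let that of every other doctor $e$ begin $\nu(e),h_0$, again omitting a repetition. Let every couple be lexicographic with its lower-ranked member designated. Lemma~\ref{floor} applies. So at a stable matching $\mu$, the set $\mu(h)$ consists of all but one member of $A\cup\{m\}$.

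If the missing doctor belongs to $A$, then moving that doctor to $h$ in place of $m$ gives a block. Otherwise $\mu(h)=A$. Then $(h,h)\,P_c\,\mu(c)$, because $h$ is the first choice of $m$, and $h$ gains by replacing $\{d,d'\}$ with $\{f,m\}$. So $c$ blocks. In either case $\mu$ is not stable. \qed

\subsection{Proof of Theorem~\ref{gap}}\label{pf2}

\noindent\textbf{Proof of Part (i).} Each couple has $\rho(m)-\rho(f)>\delta$, so CPC holds. In a displacement chain we have $d_{i-1}\succ_{h_i}d_i$ for all $i$. By~\eqref{len}, this would give
\begin{equation}\label{sum}
\rho(m)-\rho(f)=\sum_{i=1}^r\bigl(\rho(d_{i-1})-\rho(d_i)\bigr)\le r\delta\le(n-1)\delta .
\end{equation}
So there is no chain, and Theorem~\ref{main}(i) applies.

\medskip
\noindent\textbf{Proof of Part (ii).} Name the doctors $1,\dots,n\kappa$ in the order $\succ^0$, and put
\[
d_i=n\kappa-1-i\delta\qquad(0\le i\le n-1).
\]
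These are doctors, since $d_{n-1}\ge\kappa-1\ge1$. The couple consists of $m=d_0$ and $f=d_{n-1}$. Hospital $h_0$ uses $\succ^0$. For $1\le i\le n-1$, hospital $h_i$ moves $d_i$ down to the place just below $d_{i-1}$. This gives (a). The rankings are $\delta$-close to $\succ^0$, and they satisfy CPC because $(n-1)\delta>\delta$. All of them put the single doctor $n\kappa$ last.

For (b), we choose $A_{n-1},\dots,A_1$ in this order. The set $A_i$ consists of $d_{i-1}$ and $\kappa-1$ unused doctors outside $\{d_0,\dots,d_{n-1}\}$ whose names are smaller than $d_{i-1}$. Counting used ones as well, the number of such doctors is
\[
d_{i-1}-1-(n-i)=n\kappa-2-(i-1)\delta-(n-i)\ \ge\ (n-i)(\kappa-1),
\]
where we used $\kappa\ge2$ and $\kappa\ge\delta$. The earlier sets have used $(n-i-1)(\kappa-1)$ of them, so the choice is possible. Hospital $h_i$ ranks all of $A_i$ above $d_i$. We obtain a displacement chain, and Theorem~\ref{main}(ii) gives (b).

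For (c), the modified rankings still satisfy CPC. A hospital that uses $\succ^0$ contributes a negative term to the sum in~\eqref{sum}, and only $n-2$ other hospitals remain. A chain would therefore give $\rho(m)-\rho(f)\le(n-2)\delta$, which is false. Theorem~\ref{main}(i) applies. \qed

\subsection{Proof of Theorem~\ref{hard}}\label{pf3}

Cautious preferences satisfy ACD. By Theorem~\ref{main}, they fail to guarantee stability exactly when a displacement chain exists. A chain can be verified in polynomial time, so the problem is in coNP. It remains to show that detecting a chain is NP-hard under the stated restrictions.

We reduce from satisfiability of CNF formulas in which every variable occurs exactly twice positively and once negatively. This is NP-hard by a standard transformation (cf.~\cite{tovey}). In an arbitrary formula, replace the occurrences of a variable by new variables $y_1,\dots,y_t$, and add the clauses $\neg y_1\vee y_2,\dots,\neg y_t\vee y_1$. Then reverse the sign of each new variable that occurs twice negatively.

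Take such a formula, with variables $y_1,\dots,y_p$ and clauses numbered $1,\dots,q$. Put $T=2p+q+1$ and $n=(3p+1)+(T+1)$.

\medskip
\noindent\textbf{Doctors.} From top to bottom, $\succ^0$ consists of $3p+1$ \emph{top} doctors, the doctors $x_T,x_{T-1},\dots,x_0$, and $n$ further doctors. There are $2n$ doctors in all. The only couple consists of $f=x_T$ and $m=x_0$.

\medskip
\noindent\textbf{Hospitals.} There are $n$ hospitals of capacity two. For each variable $y_i$, there is a hospital $u_i$ for its negative occurrence and there are hospitals $v_i,w_i$ for its positive occurrences. There is one hospital $h^*$. The remaining $T+1$ hospitals use $\succ^0$. The other rankings are obtained from $\succ^0$ as follows.
\begin{itemize}
\item Hospital $u_i$ moves $x_{2i-2}$ up two places, to just above $x_{2i}$.
\item Hospital $v_i$ swaps $x_{2i-2}$ and $x_{2i-1}$, and $w_i$ swaps $x_{2i-1}$ and $x_{2i}$.
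\item Hospital $h^*$ swaps $x_{2p}$ and $x_{2p+1}$.
\item In addition, the hospital of each occurrence in clause $j$ swaps $x_{2p+j}$ and $x_{2p+j+1}$.
\end{itemize}
The two changes made by the hospital of an occurrence concern disjoint blocks of consecutive doctors. So every ranking is $2$-close to $\succ^0$ and within three adjacent transpositions of it. CPC holds because $T>2$, and the same single doctor is last in all rankings.

\medskip
\noindent\textbf{A satisfying assignment gives a chain.} We go from $x_0$ to $x_T$ in steps. If $y_i$ is true, go from $x_{2i-2}$ to $x_{2i}$ using $u_i$. If $y_i$ is false, go from $x_{2i-2}$ to $x_{2i-1}$ using $v_i$, and on to $x_{2i}$ using $w_i$. Next, go from $x_{2p}$ to $x_{2p+1}$ using $h^*$. For each clause $j$, go from $x_{2p+j}$ to $x_{2p+j+1}$ using the hospital of a true literal in that clause.

The steps for the variables use only hospitals of false literals, so no hospital is used twice. For each step, let the corresponding set consist of the doctor at which the step starts and a top doctor not used elsewhere. This is a displacement chain.

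\medskip
\noindent\textbf{A chain gives a satisfying assignment.} For $1\le t\le T$, say that a step from $d$ to $d'$ \emph{crosses} $t$ if $\rho(d)\ge\rho(x_{t-1})$ and $\rho(d')\le\rho(x_t)$. A chain leads from $x_0$ to $x_T$, so each $t$ is crossed by one of its steps. The hospital of that step ranks $d$ above $d'$, contrary to $\succ^0$. By construction:
\begin{itemize}
\item $2i-1$ can be crossed only at $u_i$ or $v_i$;
\item $2i$ can be crossed only at $u_i$ or $w_i$;
\item $2p+j+1$ can be crossed only at the hospital of an occurrence in clause $j$, and such a step crosses nothing else.
\end{itemize}
Set $y_i$ true if and only if the chain has a step at $u_i$ that crosses $2i-1$ or $2i$.

Consider clause $j$ and a step that crosses $2p+j+1$. Its hospital has no other step in the chain. If that hospital is $u_i$, then $y_i$ is false and clause $j$ contains $\neg y_i$. If it is $v_i$, then $2i-1$ must be crossed at $u_i$, so $y_i$ is true, and clause $j$ contains $y_i$. If it is $w_i$, the same argument applies to $2i$. Hence every clause is satisfied. \qed

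\end{document}
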